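# The Exact Rate-Distortion-Loss Region of Nonparametric Regression with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—An encoder observes only the responses of a regression problem and describes them at rate $R$ to a learner that holds the covariates. For Sobolev regression functions and regular response models, this paper proves matching converse and achievability bounds on the generalization error, with exact constants. There are three results. (i) The rate-distortion-generalization error region has a single-letter characterization. (ii) One universal code attains the minimax generalization error. In Gaussian noise, $R$ bits per sample are worth exactly a fraction $1-2^{-2R}$ of the uncompressed sample. (iii) Among regular additive noises, the Gaussian is the only one for which reconstruction and regression never conflict.**

***Index Terms*—Source coding with side information, nonparametric regression, generalization error, Pinsker constant, Fisher information.**

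## I. Introduction

In many learning systems, the responses are measured in one place and the covariates are stored in another. The responses must then be compressed without access to the covariates. How much generalization error does a given rate cost? Is a code built for reconstructing the data also the right code for learning from it?

Raginsky [1] bounded the generalization error of nonparametric regression in this setting from above, and asked for lower bounds. Wei, Dupraz and Mary [2] showed that, for Gaussian linear regression, the excess error vanishes at every positive rate under a Wyner–Ziv code [3]. They concluded that there is no trade-off with reconstruction, and left the converse and richer tasks open. Their achievability results were later extended to polynomial and nonparametric regression [4], [5]. Since the excess error vanishes, both questions concern its leading term, and answering them requires a converse.

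Without compression, this leading term is given by Pinsker's constant [6], which Efromovich [7] extended to general response models. Zhu and Lafferty [8] found its quantized version when the encoder sees all the data. Kipnis and Reeves [9] analyzed estimation after random spherical coding. For variables split between terminals, Liu [10] obtained optimal orders for pointwise density estimation, and finite-dimensional parameters were studied in [11]–[13].

This paper determines the exact leading term for nonparametric regression, over all encoders and jointly with the distortion. It is Pinsker's constant, with the noise variance replaced by a Wyner–Ziv-type function of the inverse Fisher information. The formula shows that the conclusion of [2] survives at this precision for Gaussian noise, and fails for every other regular additive noise.

The main obstacle is that Fisher information does not add over samples after block compression. We overcome it with explicit orthogonal test variables (Lemma 2). They use the auxiliary variable of Kaspi [14], which also underlies the hypothesis-testing bound of [15]. The other tools are established ones: localized priors [16], the van Trees approach to Pinsker's bound [17], and Poisson matching [18].

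Section II states the problem. Section III derives the region and the minimax error. Section IV treats the trade-off, and Section V gives numerical values.

## II. Problem statement

Logarithms are natural, and bold letters denote sequences of samples. The $L^p$ norm is $\|\cdot\|_p$. We write $\operatorname{mmse}(Z|U)=\mathbb E(Z-\mathbb E[Z|U])^2$.

### A. Source definitions

The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. The covariate $Y$ is uniform on the torus $\mathbb T^d=[0,1)^d$. Given $Y=y$, the response $X$ has density $p_{f(y)}$, where the unknown function $f$ takes values in a nondegenerate compact interval $\mathcal S$.

The family $(p_s)_{s\in\mathcal S}$ is known. Its densities are taken with respect to a measure $\nu$ on a closed set $\mathcal X\subset\mathbb R$, finite on bounded sets. Write $\mathbb E_s$ for expectation under $p_s$, and $\psi_s=\partial_s\log p_s$ for the score. We assume:

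- **(A1)** $p_s(x)>0$, and $p_s(x)$ and $\partial_sp_s(x)$ are continuous in $(s,x)$.
- **(A2)** $\sup_s\mathbb E_s[(X^2+\psi_s(X)^2)1\{|X|>B\}]\to0$ as $B\to\infty$.
- **(A3)** For some Borel set $\mathcal A$, the derivative of $b(s)=\mathbb P_s(X\in\mathcal A)$ never vanishes.

By (A1) and (A2), $s\mapsto p_s$ is continuously differentiable in $L^1(\nu)$, and $\mathbb E_s\psi_s=0$. Theorem 2 also uses:

- **(A4)** The mixture $\int p_s\,\mu(ds)$ determines the probability measure $\mu$ on $\mathcal S$.

*Regular additive noise* means $X=f(Y)+N$, where $N$ is centered and has a positive $C^1$ density $p$ with finite variance and finite Fisher information. It satisfies all four assumptions. For (A3), take a half-line. For (A4), the characteristic function of $N$ is nonzero near the origin and that of $\mu$ is entire. Poisson responses also satisfy (A1)–(A4), and Bernoulli responses satisfy (A1)–(A3).

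### B. Nonparametric regression

Fix an integer $r>d/2$ and $Q>0$. With $f_k$ the Fourier coefficients of $f$, set

$$|f|_r^2=\int|\nabla^rf|^2=\sum_{k\in\mathbb Z^d}|2\pi k|^{2r}|f_k|^2,\qquad \mathcal F=\{f:\mathbb T^d\to\mathcal S:\ |f|_r^2\le Q\}.$$

The class $\mathcal F$ is compact in the uniform norm. When $\mathbb E_sX=s$, as in the examples above, the squared-loss generalization error of a predictor $\hat f$ exceeds its minimum by $\|\hat f-f\|_2^2$.

### C. Coding scheme

**Definition 1.** *An $(n,R)$ code has a shared random variable $\omega$, independent of the data, and an encoder $M=e_n(\boldsymbol X,\omega)$ with at most $e^{nR}$ values. Its decoder maps $(M,\boldsymbol Y,\omega)$ to a predictor $\hat f$ and a reconstruction $\hat{\boldsymbol X}$. Its excess loss and distortion are*

$$G_n(f)=\mathbb E\|\hat f-f\|_2^2,\qquad \Delta_n(f)=\tfrac1n\mathbb E|\boldsymbol X-\hat{\boldsymbol X}|^2 .$$

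Let $\alpha=2r/(2r+d)$.

**Definition 2.** *A triple $(R,D,G)$, with $D\le\infty$ and $G<\infty$, is achievable at $f\in\mathcal F$ if the following holds for every $\varepsilon>0$. There are $\delta>0$ and, for all large $n$, $(n,R+\varepsilon)$ codes such that*

$$\Delta_n(g)\le D+\varepsilon,\qquad n^\alpha G_n(g)\le G+\varepsilon$$

*for all $g\in\mathcal F$ with $\|g-f\|_\infty\le\delta$.*

**Definition 3.** *The minimax loss $G_n^\star(R)$ is the infimum of $\sup_{f\in\mathcal F}G_n(f)$ over $(n,R)$ codes.*

## III. The exact rate-distortion-loss region

### A. Definitions

Let $A=(2\pi)^{-d}\int_{\mathbb R^d}(1-|\xi|^r)_+^2\,d\xi$. Pinsker's constant for radius $Q$ and noise variance $v$ is

$$\mathsf P(Q,v)=\inf_{\Omega>0}\{Q\Omega^{-2r}+Av\Omega^d\}=\Big(\frac{Q}{1-\alpha}\Big)^{1-\alpha}\Big(\frac{Av}{\alpha}\Big)^{\alpha}.\tag{1}$$

A *test channel* $U$ is a kernel $W(du|x)$ from $\mathcal X$ to a standard Borel space. Under $X\sim p_s$, define

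$$I_U(s)=I(X;U),\qquad D_U(s)=\operatorname{mmse}_s(X|U),\qquad J_U(s)=\mathbb E_s\psi_s^2-\operatorname{mmse}_s(\psi_s(X)|U).$$

Thus $J_U(s)$ is the Fisher information of $U$ about $s$. Time-sharing between channels, with the choice included in the output, averages all three functions.

Write $\langle F\rangle_f=\int F(f(y))\,dy$, so that $\langle I_U\rangle_f=I(X;U|Y)$. Define

$$V(f,R,D)=\inf\big\{\langle 1/J_U\rangle_f:\ \langle I_U\rangle_f\le R,\ \langle D_U\rangle_f\le D\big\},\tag{2}$$

with $\inf\emptyset=\infty$, and let $V(f,R)=V(f,R,\infty)$. The Wyner–Ziv distortion $D^\star(f,R)$ is the infimum of $\langle D_U\rangle_f$ subject to $\langle I_U\rangle_f\le R$.

### B. Main results

**Theorem 1.** *Assume (A1)–(A3). Let $R>0$ and $f\in\mathcal F$ with $|f|_r^2<Q$. Then $(R,D,G)$ is achievable at $f$ if and only if*

$$G\ \ge\ \mathsf P\big(Q-|f|_r^2,\ V(f,R,D)\big).\tag{3}$$

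Definition 2 lets the code depend on the center $f$. For regression alone, this is unnecessary.

**Theorem 2.** *Assume (A1)–(A4) and let $R>0$. A single sequence of $(n,R)$ codes satisfies*

$$\limsup_n n^\alpha G_n(f_n)\le\mathsf P\big(Q-|f|_r^2,V(f,R)\big)$$

*whenever $f_n\to f$ uniformly in $\mathcal F$. Moreover,*

$$\lim_{n\to\infty}n^\alpha G_n^\star(R)=\max_{f\in\mathcal F}\ \mathsf P\big(Q-|f|_r^2,\ V(f,R)\big).\tag{4}$$

**Corollary 1.**

*(a) For Gaussian noise of variance $\sigma^2$,*

$$G_n^\star(R)\sim\mathsf P(Q,\sigma^2)\,\big[n(1-e^{-2R})\big]^{-\alpha}.$$

*(b) For Bernoulli responses with $\frac12\in\mathcal S\subset(0,1)$, let $R=\log2-h_b(a)$, where $h_b$ is the binary entropy and $0<a<\frac12$. Then*

$$G_n^\star(R)\sim\mathsf P(Q,\tfrac14)\,\big[n(1-2a)^2\big]^{-\alpha}.$$

*(c) Under (A1)–(A3), codes using $o(n)$ bits have $n^\alpha\sup_fG_n(f)\to\infty$.*

By contrast, an encoder that sees the covariates attains the order $n^{-\alpha}$ with $O(n^{1-\alpha})$ bits, by sending the pilot estimate of Section III-E.

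### C. Properties of test channels

Call $U$ *simple* if it is finite-valued, $W(u|x)$ is bounded away from zero, and $J_U>0$ on $\mathcal S$. Then $I_U$, $D_U$ and $1/J_U$ are continuous.

**Lemma 1.**

*(a) Over all channels, the functions $J_U$ and $D_U$ are uniformly bounded and equicontinuous.*

*(b) Let $f_n\to f$ uniformly and let $U_n$ be channels. Along a subsequence, $J_{U_n}$ and $D_{U_n}$ converge uniformly, and some channel $U$ satisfies*

$$J_U\ge\lim J_{U_n},\qquad D_U\le\lim D_{U_n},\qquad\langle I_U\rangle_f\le\liminf\langle I_{U_n}\rangle_{f_n}.$$

*(c) For every $U$ and $\varepsilon>0$, some simple $U'$ satisfies $I_{U'}\le I_U+\varepsilon$, $D_{U'}\le D_U+\varepsilon$ and $J_{U'}\ge(1-\varepsilon)J_U$.*

*Proof:* (a) Let $g_s(x)$ be $x$ or $\psi_s(x)$, and let $g_s^B$ be its clipping to $[-B,B]$. By (A1) and (A2), the second moments are bounded and

$$\sup_s\mathbb E_s(g_s-g_s^B)^2\to0\quad(B\to\infty).\tag{5}$$

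The square root of the mmse is 1-Lipschitz in $L^2$, so it suffices to treat $g_s^B$. Estimators may then be restricted to $[-B,B]$. Changing $s$ to $s'$ changes the error of any such estimator by at most $4B^2\|p_s-p_{s'}\|_1+4B\,\mathbb E_s|g_s^B-g_{s'}^B|$. This tends to zero uniformly with $|s-s'|$. The constant channel gives the continuity of $\mathbb E_s\psi_s^2$.

(b) Uniform convergence follows from the Arzelà–Ascoli theorem. Let $U_n'\in\mathbb R^{\mathbb N}$ list the estimates $\mathbb E_s[g_s|U_n]$, for both choices of $g$ and all rational $s\in\mathcal S$. Fix $s_0$. Each coordinate is bounded in $L^2$ under its own $p_s$, which is equivalent to $p_{s_0}$. Hence $(X,U_n')$ is tight under $p_{s_0}$, and a weak limit $(X,U)$ defines a channel.

Multiplying by the continuous integrable density $p_s/p_{s_0}$ gives weak convergence under every $p_s$. The same limit holds under $p_{s_n}$ when $s_n\to s$. The portmanteau theorem gives the bounds on $J_U$ and $D_U$ at rational $s$, and (a) extends them. Mutual information is weakly lower semicontinuous, so $I_U(f(y))\le\liminf I_{U_n}(f_n(y))$. Now apply Fatou's lemma.

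(c) Quantize $U$ by increasing finite partitions that generate its $\sigma$-field. This does not increase $I_U$. The other two functions converge by martingale convergence, uniformly by (a). Next, time-share a small fraction with the bit $1_{\mathcal A}(X)$, whose Fisher information is bounded below by (A3). Finally, replace the output by a uniform symbol with very small probability. This last step does not increase the mutual information, and it changes the other two functions arbitrarily little, again uniformly by (a). ∎

By (b), the infimum in (2) is attained when the constraints are feasible, and $V$ is lower semicontinuous in $(f,R,D)$. Time-sharing with a constant channel gives $V(f,R)<\infty$ for $R>0$, and

$$V(f,R')\le (R/R')\,V(f,R)\qquad(0<R'<R).\tag{6}$$

The same time-sharing and (c) show that $V(f,R)$ and $D^\star(f,R)$ are each approached by simple channels with $\langle I_U\rangle_f<R$. Such channels remain feasible near $f$. Together with (b), this makes both functions continuous in $f$ for $R>0$.

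### D. Proof of Theorem 1: Converse

Fix an encoder and write $\bar M=(M,\omega)$. For a bounded function $\varphi$, put $\ell_i=\varphi(Y_i)\psi_{f(Y_i)}(X_i)$. The decoder's Fisher information at $f$ in the direction $\varphi$ is

$$\mathcal I_f(\varphi)=\mathbb E\Big(\mathbb E\Big[\sum_i\ell_i\,\Big|\,\bar M,\boldsymbol Y\Big]\Big)^2 .$$

The next bound holds at every blocklength. Its last term is negligible when $\varphi$ has small support.

**Lemma 2.** *For every $(n,R)$ code and $f\in\mathcal F$, there is a channel $U$ with $\langle I_U\rangle_f\le R$ and $\langle D_U\rangle_f\le\Delta_n(f)$ such that, for all $\varepsilon>0$ and bounded $\varphi$,*

$$\sqrt{\mathcal I_f(\varphi)/n}\ \le\ \Big(\int\varphi^2\,(J_U\circ f+\varepsilon)\Big)^{1/2}+C_\varepsilon\|\varphi\|_1.\tag{7}$$

*The constant $C_\varepsilon$ depends only on $\varepsilon$ and the family $(p_s)$.*

*Proof:* Let $U_i=(i,\bar M,X_{<i},Y_{>i})$. The Markov chain $U_i-X_i-Y_i$ defines a channel $W_i$. Let $U$ time-share these $n$ channels equally. The chain rule gives

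$$nR\ge I(\bar M;\boldsymbol X|\boldsymbol Y)=\sum_iI(\bar M,X_{<i},Y_{\ne i};X_i|Y_i)\ge n\langle I_U\rangle_f .$$

Given $X_{<i}$, the block $Y_{<i}$ is independent of $(\boldsymbol X,\omega,Y_{\ge i})$. Hence

$$\operatorname{mmse}(X_i|U_i,Y_i)=\operatorname{mmse}(X_i|\bar M,X_{<i},\boldsymbol Y)\le\mathbb E(X_i-\hat X_i)^2,$$

which proves the distortion bound.

*Truncated residual.* For a large compact set $\mathcal K\subset\mathcal X$, define the bounded function

$$e(x,u,s)=1_{\mathcal K}(x)\big(\psi_s(x)-\mathbb E_s[\psi_s(X)|U=u,X\in\mathcal K]\big).$$

Then $\mathbb E_s[e|U]=0$ and $\mathbb E_s[e\psi_s]=\mathbb E_se^2$. Using the clipped conditional mean above as an estimator gives

$$\operatorname{mmse}_s(\psi_s^B|U)\le\mathbb E_se^2+4B^2\,\mathbb P_s(X\notin\mathcal K).$$

Choose $B$ by (5), and then $\mathcal K$ by (A2), both independently of $U$. We obtain

$$\mathbb E_s(\psi_s-e)^2=\mathbb E_s\psi_s^2-\mathbb E_se^2\le J_U(s)+\varepsilon\quad\text{for all }s.\tag{8}$$

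*Test variables.* Set $T(x,u,y)=\varphi(y)e(x,u,f(y))-\rho(x,u,y)$, where

$$\rho(x,u,y)=\frac1{p_{f(y)}(x)}\int\varphi(y')\,e(x,u,f(y'))\,p_{f(y')}(x)\,dy'.$$

By (A1), $|\rho|\le C_\varepsilon\|\varphi\|_1$. Let $T_i=T(X_i,U_i,Y_i)$. The law of $(X_i,U_i,Y_i)$ is $p_{f(y)}(x)\,\nu(dx)\,W_i(du|x)\,dy$.

By construction, $\int T\,p_{f(y)}(x)\,dy=0$. Also, for every $s$, the signed measure $e(x,u,s)p_s(x)\nu(dx)W_i(du|x)$ has zero $u$-marginal. Thus $\mathbb E[T_i|X_i,U_i]=\mathbb E[T_i|Y_i,U_i]=0$. By conditional independence,

$$\mathbb E[T_i|\boldsymbol X,\omega,Y_{\ne i}]=0,\qquad \mathbb E[T_i|\bar M,X_{<i},\boldsymbol Y]=0.\tag{9}$$

The variables $T_j$ with $j>i$ and $\ell_j$ with $j\ne i$ do not involve $Y_i$. The first identity in (9) makes them orthogonal to $T_i$. The $\ell_i$ are independent and centered, so the differences $\ell_i-T_i$ are pairwise orthogonal. The second identity and Jensen's inequality now give

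$$\mathcal I_f(\varphi)=\mathbb E\Big(\mathbb E\Big[\sum_i(\ell_i-T_i)\Big|\bar M,\boldsymbol Y\Big]\Big)^2\le\sum_i\mathbb E(\ell_i-T_i)^2 .$$

Since $\ell-T=\varphi(\psi-e)+\rho$, (7) follows from (8) and Minkowski's inequality. ∎

**Proposition 1.** *Let $f\in\mathcal F$ with $|f|_r^2<Q$, and let $\mathcal N$ be a uniform neighborhood of $f$ in $\mathcal F$. If $(n,R)$ codes have $\Delta_n\le D$ on $\mathcal N$ for all large $n$, then*

$$\liminf_n n^\alpha\sup_{g\in\mathcal N}G_n(g)\ge\mathsf P\big(Q-|f|_r^2,V(f,R,D)\big).$$

*Proof: Step 1: a weight function.* The set $\mathcal C$ of channels feasible in (2) is nonempty by Lemma 2. Fix $\eta>0$, and let $U^\ast\in\mathcal C$ minimize $\langle1/(J_U+\eta)\rangle_f$, using Lemma 1(b). Put

$$v(y)=\frac1{J_{U^\ast}(f(y))+\eta},\qquad\bar v=\int v .$$

Differentiating along a time-sharing from $U^\ast$ to $U$ gives

$$\int v^2\,J_U\circ f\le\int v^2\,J_{U^\ast}\circ f\le\bar v\qquad(U\in\mathcal C).\tag{10}$$

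Lemma 1(b) and Fatou's lemma give $\liminf_{\eta\to0}\bar v\ge V(f,R,D)$.

*Step 2: a localized prior.* Fix $0<Q'<Q-|f|_r^2$ and $\varepsilon>0$. Let $\Omega$ attain (1) for $(Q',\bar v)$, and let $\lambda(\xi)=((\Omega/|\xi|)^r-1)_+$. Direct integration gives

$$\frac{\bar v}{(2\pi)^d}\int|\xi|^{2r}\lambda\,d\xi=Q',\qquad\frac{\bar v}{(2\pi)^d}\int\frac{\lambda}{1+\lambda}\,d\xi=\mathsf P(Q',\bar v).\tag{11}$$

Take the real orthonormal trigonometric functions on $[0,L]^d$ with angular frequencies $|\xi_j|<\Omega$. Multiply them by a smooth cutoff equal to one on this cube, supported in $(-1,L+1)^d$, with derivatives bounded independently of $L$. The resulting functions satisfy

$$\|\varphi_j\|_2^2=1+O(1/L),\qquad|\varphi_j|_r^2=|\xi_j|^{2r}+O(1/L).$$

Put $\lambda_j=\min\{\lambda(\xi_j),1/\varepsilon\}$. By (11), we can fix $L$ so large that $\|\varphi_j\|_2^2\le1+\varepsilon$ and

$$Q'':=\frac{\bar v}{(L+2)^d}\sum_j\lambda_j|\varphi_j|_r^2<Q-|f|_r^2 .$$

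Split the torus into $K^d$ equal cubes, where $h=1/(K(L+2))$ satisfies $nh^{2r+d}\to1$. In cube $c$, place the functions $\varphi_{cj}(y)=h^{-d/2}\varphi_j((y-y_c)/h)$, and set $v_c=v(y_c)$.

Let $\zeta_{cj}$ be i.i.d., centered and of unit variance, with a smooth compactly supported density whose Fisher information is at most $1+\varepsilon$. Define

$$\theta_{cj}=\sqrt{v_c\lambda_j/n}\;\zeta_{cj},\qquad f_\theta=f^{(n)}+\sum_{c,j}\theta_{cj}\varphi_{cj}.$$

Here $f^{(n)}=(1-h^{r/2})f+h^{r/2}s_0$, with $s_0$ the midpoint of $\mathcal S$. The sum is uniformly $O(h^r)$. Hence, for large $n$, $f_\theta$ takes values in $\mathcal S$, and $\sup_\theta\|f_\theta-f\|_\infty\to0$.

The squared seminorm of the sum consists of $K^d$ independent terms of size $O(h^d)$, so it tends to $Q''$ in probability. Its Sobolev inner product with $f^{(n)}$ is centered, with variance $O(h^d)$. Therefore $f_\theta\in\mathcal N$ with probability tending to one.

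*Step 3: the information bound.* Let $U_\theta$ be the channel of Lemma 2 at $f_\theta$. That lemma uses only that $f_\theta$ takes values in $\mathcal S$. Uniformly over $f_\theta\in\mathcal N$,

$$\int v^2J_{U_\theta}\circ f\le\bar v+o(1),$$

since otherwise Lemma 1(b) would produce a channel contradicting (10).

Let $\bar J_c$ be the prior mean of $J_{U_\theta}(f(y_c))$. By Lemma 1(a),

$$K^{-d}\sum_cv_c^2\bar J_c\le\bar v+o(1).\tag{12}$$

Since $\|\varphi_{cj}\|_1=O(h^{d/2})$, (7) gives, uniformly in $c$ and $j$,

$$\mathbb E\,\mathcal I_{f_\theta}(\varphi_{cj})\le n(1+\varepsilon)(\bar J_c+o(1)).$$

*Step 4: the risk.* Obtain $\hat\theta_{cj}$ by projecting $\hat f-f^{(n)}$ on the trigonometric functions of the inner cubes, and clipping to the range of $\theta_{cj}$. By Bessel's inequality,

$$\|\hat f-f_\theta\|_2^2\ge\sum_{c,j}(\hat\theta_{cj}-\theta_{cj})^2 .$$

The right side is always $O(n^{-\alpha})$, so the event $f_\theta\notin\mathcal N$ contributes $o(n^{-\alpha})$ to its mean.

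The likelihood of $M$ given $(\boldsymbol Y,\omega)$ is $C^1$ in $\theta$. The van Trees inequality [19] states that the mean squared error of a coordinate is at least the reciprocal of the sum of its mean Fisher information and its prior Fisher information. Thus

$$\sup_{\mathcal N}G_n+o(n^{-\alpha})\ge\frac1{n(1+\varepsilon)}\sum_{j}\sum_c\frac1{\bar J_c+o(1)+1/(v_c\lambda_j)} .$$

Apply $\sum_c1/a_c\ge(\sum_cv_c)^2/\sum_cv_c^2a_c$ to the inner sum and use (12). This yields

$$\liminf_n n^\alpha\sup_{\mathcal N}G_n\ge\frac{\bar v}{(1+\varepsilon)(L+2)^d}\sum_j\frac{\lambda_j}{1+\lambda_j}.$$

Let $L\to\infty$, $\varepsilon\to0$, $Q'\uparrow Q-|f|_r^2$ and $\eta\to0$, in this order, and use (11). ∎

Apply Proposition 1 at $(R+\varepsilon,D+\varepsilon)$ and let $\varepsilon\to0$. Lower semicontinuity of $V$ gives the necessity of (3).

### E. Proof of Theorem 1: Achievability scheme

Let $P_m$ be the projection on the frequencies $|k|\le m$.

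**Lemma 3.** *Fix a simple channel $U$, an integer $m$ and $\varepsilon\in(0,1)$. For large $n$, there are $(n,R+3\varepsilon)$ codes such that, uniformly over $g\in\mathcal F$ with $\langle I_U\rangle_g\le R+\varepsilon$,*

$$n^\alpha G_n(g)\le\mathsf P\Big(Q-|P_mg|_r^2+\varepsilon,\ \frac{\langle1/J_U\rangle_g}{1-\varepsilon}\Big)+o(1),\qquad\Delta_n(g)\le\langle D_U\rangle_g+C\varepsilon+o(1),$$

*where $C=\sup_s\mathbb E_sX^2$.*

*Proof: Pilot.* The encoder sends $1_{\mathcal A}(X_i)$ for the first $\lceil\varepsilon n\rceil$ samples. The metric entropy of $\mathcal F$ in the uniform norm at scale $t$ is $O(t^{-d/r})$ [20]. Hence $\mathcal F$ contains an $n^{-\alpha/2}$-net of log-cardinality $O(n^{1-\alpha})$.

The decoder chooses $\tilde g$ in this net by fitting $b\circ\tilde g$ to the bits by least squares. The excess squared loss of a candidate is bounded, and its variance is at most a constant times its mean. Also, $b$ is bi-Lipschitz. Bernstein's inequality and a union bound therefore give

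$$\mathbb P\{\|\tilde g-g\|_2^2>C'(n^{-\alpha}+t/n)\}\le e^{-t}\qquad(t>0).$$

Thus $\mathbb E\|\tilde g-g\|_2^2=O(n^{-\alpha})$. By compactness of $\mathcal F$, also $\|\tilde g-g\|_\infty=o(1)$ outside an event of probability $e^{-\sqrt n}$. Condition on a pilot outside this event.

*Coding.* Let $n_1$ samples remain, and let $q_s(u)=\mathbb E_sW(u|X)$. For sequences of length $n_1$, put

$$W(\boldsymbol u|\boldsymbol X)=\prod_iW(u_i|X_i),\qquad q(\boldsymbol u)=\prod_iq_{\tilde g(Y_i)}(u_i).$$

Following [18], the terminals share independent unit exponential variables $E(\boldsymbol u,j)$, for $1\le j\le M_1=\lceil e^{n(R+2\varepsilon)}\rceil$. The encoder finds the pair $(\boldsymbol U,j)$ minimizing $E(\boldsymbol u,j)/W(\boldsymbol u|\boldsymbol X)$ and sends $j$. Then $\boldsymbol U$ has law $W(\cdot|\boldsymbol X)$ exactly. The decoder minimizes $E(\boldsymbol u,j)/q(\boldsymbol u)$ over $\boldsymbol u$.

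The encoder's minimum $\Theta$ has mean $1/M_1$ and is independent of the data and of the minimizer. By memorylessness, a competitor $\boldsymbol u$ beats $\boldsymbol U$ at the decoder with conditional probability at most $q(\boldsymbol u)\Theta W(\boldsymbol U|\boldsymbol X)/q(\boldsymbol U)$. Given the data and $\boldsymbol U$, the error probability is thus at most

$$\frac{W(\boldsymbol U|\boldsymbol X)}{M_1\,q(\boldsymbol U)} .$$

The logarithm of $W/q$ is a sum of bounded i.i.d. terms of mean at most $R+\varepsilon+o(1)$. By Hoeffding's inequality, decoding fails with exponentially small probability. We clip the final predictor to $\mathcal S$, so all failures cost $o(n^{-\alpha})$. It remains to analyze the decoder fed with the true $\boldsymbol U$.

*Regression.* Let $Z_i=\partial_s\log q_s(U_i)/J_U(s)$, evaluated at $s=\tilde g(Y_i)$. Since $q_s$ is $C^1$,

$$\mathbb E[Z_i|Y_i=y]=g(y)-\tilde g(y)+\beta(y),\qquad|\beta|\le o(1)\,|g-\tilde g|,$$

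and $\mathbb EZ_i^2=\langle1/J_U\rangle_g+o(1)$. The statistic

$$z_k=\tilde g_k+\frac1{n_1}\sum_iZ_ie^{-2\pi\mathrm i k\cdot Y_i}$$

therefore has mean $g_k+\beta_k$ and variance at most $(\langle1/J_U\rangle_g+o(1))/n_1$.

Let $h=n^{-1/(2r+d)}$. The predictor has coefficients $w_kz_k$, with $w_k=1$ for $|k|\le m$ and $w_k=(1-|2\pi kh/\Omega|^r)_+$ otherwise. Its bias has norm at most

$$(h/\Omega)^r\,(Q-|P_mg|_r^2)^{1/2}+\|\beta\|_2,$$

and its integrated variance is at most

$$n^{-\alpha}\big(A\Omega^d\langle1/J_U\rangle_g/(1-\varepsilon)+o(1)\big).$$

Averaged over pilots, $\|\beta\|_2^2$ is $o(n^{-\alpha})$. Choose $\Omega$ to attain (1) at the arguments in the lemma, computed from $\tilde g$. These arguments are bounded away from $0$ and $\infty$, and are within $o(1)$ of their values at $g$. This proves the loss bound.

*Reconstruction.* Use zero for the pilot samples, and $\mathbb E_s[X|U=U_i]$ at $s=\tilde g(Y_i)$ for the others. This estimator is bounded and continuous in $s$. Failures cost $o(1)$ by (A2). ∎

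Suppose now that (3) holds. Take a minimizer in (2) and approximate it by Lemma 1(c), with tolerance $\varepsilon/2$. By continuity, Lemma 3 applies throughout a neighborhood of $f$. Taking $m$ large, $\varepsilon$ small and then the neighborhood small proves Theorem 1. ∎

### F. Proofs of Theorem 2 and Corollary 1

For each $f\in\mathcal F$, Section III-C provides a simple channel $U$ for which the relatively open set

$$\mathcal O_U=\{g\in\mathcal F:\ \langle I_U\rangle_g<R,\ \ \langle1/J_U\rangle_g<V(g,R)+\varepsilon\}$$

contains $f$. Finitely many such sets cover $\mathcal F$. Membership depends only on the law of $g(Y)$, and hence, by (A4), only on the law of $X$.

For each set in the cover, the laws of $X$ arising from its complement form a compact set in Kolmogorov distance. By compactness of $\mathcal F$, the true law is at least a fixed positive distance from one of these compact sets. The encoder selects the one farthest from the empirical law of the pilot responses, and sends its index. By the Dvoretzky–Kiefer–Wolfowitz inequality, the selected $\mathcal O_U$ contains $g$ except with exponentially small probability.

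The selection depends only on the pilot, so the proof of Lemma 3 applies to the selected channel. Run this scheme with $R-3\varepsilon$ in place of $R$, use (6), and let $\varepsilon_n\to0$ and $m_n\to\infty$ slowly. Uniformly on $\mathcal F$,

$$n^\alpha G_n(g)\le\mathsf P\big(Q-|P_{m_n}g|_r^2,V(g,R)\big)+o(1).$$

If $f_n\to f$, then $\liminf|P_{m_n}f_n|_r^2\ge|f|_r^2$, which proves the first claim. Compactness gives the upper bound in (4), and Proposition 1 gives the lower bound. The maximum exists by upper semicontinuity. ∎

For Corollary 1(a), we have $J_U=(\sigma^2-D_U)/\sigma^4$ and $D_U\ge\sigma^2e^{-2I_U}$. Jensen's inequality gives

$$\langle D_U\rangle_f\ge\sigma^2e^{-2R},\qquad\langle1/J_U\rangle_f\ge\frac{\sigma^2}{1-e^{-2R}}.\tag{13}$$

Adding Gaussian noise of variance $\sigma^2/(e^{2R}-1)$ to $X$ attains both bounds for every $f$. The maximum in (4) is then at a constant function.

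For (b), take $f\equiv\frac12$ and let $t=(2\mathbb P[X=1|U]-1)^2$. Then

$$J_U=4\,\mathbb Et,\qquad I_U=\mathbb E\sum_{k\ge1}\frac{t^k}{2k(2k-1)} .$$

By Jensen's inequality, $I_U\le R$ implies $J_U\le4(1-2a)^2$, and Proposition 1 gives the lower bound. The binary symmetric channel with crossover $a$ has $I_U(s)\le R$ and $J_U(s)\ge4(1-2a)^2$ for all $s$. Lemma 3, applied at rates increasing to $R$, gives the upper bound.

For (c), $V(f,0)=\infty$. Lower semicontinuity gives $V(f,R)\to\infty$ as $R\to0$, and Proposition 1 applies. ∎

## IV. The trade-off between loss and distortion

### A. Main result

Consider regular additive noise, and let $\psi=-p'/p$. We say that there is a *trade-off at $(f,R)$* if

$$V\big(f,R,D^\star(f,R)\big)>V(f,R).$$

For $|f|_r^2<Q$, Theorem 1 shows that this holds exactly when the best distortion and the best loss cannot be achieved together.

**Theorem 3.**

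*(a) For Gaussian noise, there is never a trade-off.*

*(b) For every non-Gaussian noise and every $R>0$, there is a trade-off at every $f$ of sufficiently small oscillation.*

*(c) Suppose that the noise is not Gaussian and that $\psi$ has a bounded continuous derivative. For any $f\in\mathcal F$, let*

$$w(X)=\mathbb E[\psi'(N)^2|X],\qquad\Gamma=\tfrac12\big(\log\mathbb Ew-\mathbb E\log w\big).$$

*Then $\Gamma>0$. For every $\gamma\in(0,\Gamma)$ and all large $R$,*

$$V(f,R-\gamma)<V\big(f,R,D^\star(f,R)\big).$$

In (c), a code designed for regression learns better than every code that is optimal for reconstruction, while using $\gamma$ fewer nats per sample.

### B. Proof of Theorem 3

Part (a) follows from (13). For square-integrable $g(N)$, let $d_g(R)$ be the minimum of $\operatorname{mmse}(g(N)|U)$ subject to $I(N;U)\le R$. We need the classical form of optimal channels [21].

**Lemma 4.** *Let $R>0$, and suppose that $U$ attains $d_g(R)>0$. Then $\hat g(U)=\mathbb E[g(N)|U]$ is not constant. For some $a>0$, some function $c$ and almost every $x$,*

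$$W(du|x)=\exp\{c(x)-a(g(x)-\hat g(u))^2\}\,P_U(du).\tag{14}$$

*Proof:* The function $d_g$ is convex and tends to zero, so it has a supporting line of slope $-1/a<0$ at $R$. Thus $d_g(R)<d_g(0)$, and $U$ minimizes $I+a\operatorname{mmse}$.

For any other kernel $W'$, this objective is at most

$$\mathbb E\Big[D_{\rm KL}(W'(\cdot|N)\|P_U)+a\int(g(N)-\hat g(u))^2\,W'(du|N)\Big],$$

with equality at $W'=W$. By the Gibbs variational principle, the unique minimizer of this expression has the form (14). ∎

*Part (b).* Suppose that there is no trade-off at a constant $f$. Then one channel attains both $d_{\rm id}(R)$ and $d_\psi(R)$.

Since $N$ has a density, $d_{\rm id}(R)>0$, and (14) holds with $g(x)=x$. The posterior of $N$ is therefore equivalent to its prior. As $\psi$ is not constant, $d_\psi(R)>0$, so (14) also holds with $g=\psi$ and some $a'>0$.

Equate the two exponents, and subtract their values at two generic outputs $u,u'$ with $\hat x(u)\ne\hat x(u')$. For almost every $x$,

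$$a\,(\hat x(u)-\hat x(u'))\,x=a'\,(\hat\psi(u)-\hat\psi(u'))\,\psi(x)+\text{constant}.$$

Hence $\psi$ is affine and the noise is Gaussian, a contradiction. By Section III-C, $V(f,R,D^\star(f,R))-V(f,R)$ is lower semicontinuous in $f$. It therefore stays positive near the compact set of constant functions.

*Part (c).* If $\Gamma=0$, then $w$ equals a constant $c$. The convolution of $(\psi'^2-c)p$ with the law of $f(Y)$ then vanishes. The Fourier transform of that law is nonzero almost everywhere, so $\psi'^2\equiv c$. This again forces Gaussian noise. Hence $\Gamma>0$.

Write $\mathsf h$ for differential entropy. Put $J=\mathbb E\psi(N)^2$ and $t^2=e^{2\mathsf h(N)-2R}/(2\pi e)$. Let $\Phi$ be an independent standard normal variable.

For an upper bound, we use companding, as in high-resolution theory [22]. Let $g'$ be continuous and lie between two positive constants, and take $U=g(X)+\tau\Phi$. Entropy is upper semicontinuous under weak convergence with converging second moments. Thus, as $\tau\to0$,

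$$\langle I_U\rangle_f\le\mathsf h(N)+\mathbb E\log g'(X)-\tfrac12\log(2\pi e\tau^2)+o(1).$$

Rate $R$ therefore allows $\tau^2=(1+o(1))\,t^2\exp(\mathbb E\log g'^2)$.

Estimate $X$ by $g^{-1}(U)$ and substitute it in the score. By dominated convergence, the score error has mean square $\tau^2(\mathbb E[w/g'^2]+o(1))$. This mean square is $O(\tau^2)$ uniformly in $s$. Taking $g'^2=\max\{w,\eta\}$ and then $\eta\to0$ gives

$$V(f,R)\le\frac1J+\frac{t^2}{J^2}\big(e^{\mathbb E\log w}+o(1)\big).\tag{15}$$

Taking $g(x)=x$ gives $D^\star(f,R)\le t^2(1+o(1))$.

For a lower bound, let $U$ attain $D^\star(f,R)$. Put $\hat N=\mathbb E[N|U,Y]$ and $\zeta=(N-\hat N)/t$. Then

$$\mathbb E\zeta^2\le1+o(1),\qquad\mathsf h(\zeta|U,Y)\ge\tfrac12\log(2\pi e).$$

The relative entropy of $(\zeta,U,Y)$ with respect to $(\Phi,U,Y)$ thus tends to zero, and so does their total variation distance. Moreover, $(\psi(N)-\psi(\hat N))/t-\psi'(\hat N)\zeta\to0$ in probability.

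Under the truncated loss $\min\{B,(\cdot)^2\}$, zero is the best estimate of a centered Gaussian variable. Consequently,

$$\liminf_{R\to\infty}t^{-2}\operatorname{mmse}(\psi(N)|U,Y)\ge\mathbb E\min\{B,\psi'(N)^2\Phi^2\}.$$

Let $B\to\infty$ and use $1/(J-z)\ge1/J+z/J^2$. This gives

$$V\big(f,R,D^\star(f,R)\big)\ge\frac1J+\frac{t^2}{J^2}\big(\mathbb Ew-o(1)\big).\tag{16}$$

Comparing (15) at rate $R-\gamma$ with (16) proves (c). ∎

### C. The least favorable regression function

For uncompressed additive noise, the hardest functions are small oscillations around a constant. Compression changes this, so the maximum in (4) is needed.

**Proposition 2.** *If $\psi$ is bounded and $C^1$, then for $R>0$ the value $V(f,R)$ is strictly larger at every nonconstant $f$ than at constants. For large $Q$, no constant function attains the maximum in (4).*

*Proof:* The law of $\psi(N)$ has an absolutely continuous part, so $d_\psi>0$ at all finite rates. Hence $j(R)=J-d_\psi(R)$ is concave and strictly increasing, and $V=1/j(R)$ at constants. For a minimizer $U$ at $f$,

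$$\langle1/J_U\rangle_f\ge\frac1{\langle J_U\rangle_f}\ge\frac1{\langle j(I_U)\rangle_f}\ge\frac1{j(R)} .$$

Equality forces $I_U(s)=R$ and $J_U(s)=j(R)$ for almost every value $s$ of $f(Y)$. If $f$ is nonconstant, (14) then holds for the same channel at two distinct shifts.

Subtracting exponents as in part (b) gives $\psi(x+z)=c_1\psi(x)+c_2$ for some $z\ne0$. Since $\psi$ is bounded and nonconstant, it has period $2z$. Then $\log p$ is a periodic function plus a linear one, so $p$ is not integrable, a contradiction.

For the last claim, fix a smooth nonconstant $f$ with values in $\mathcal S$ and let $Q\to\infty$ in (1). ∎

## V. Numerical results

The table evaluates Corollary 1 for $d=1$ and $r=2$. Each entry is the limiting ratio of the minimax excess loss to its uncompressed value.

| Bits per sample | 0.25 | 0.5 | 0.75 | 1 | 2 |
|---|---|---|---|---|---|
| Gaussian noise | 2.67 | 1.74 | 1.42 | 1.26 | 1.05 |
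| Bernoulli responses | 2.45 | 1.49 | 1.15 | 1 | 1 |

For logistic noise, $\psi(N)=\tanh(N/2)$ is uniform on $(-1,1)$ and $\psi'=(1-\psi^2)/2$. At a constant $f$, Theorem 3(c) gives

$$\Gamma=\tfrac12\log\tfrac8{15}+2-2\log2\approx0.299\ \text{nats}.$$

At high rates, designing the code for regression therefore saves at least $0.43$ bit per sample.

## VI. Conclusion

We determined the rate-distortion-generalization error region of Sobolev regression with side information, together with the minimax constant. A Wyner–Ziv code designed for reconstruction is also optimal for learning in Gaussian noise. For every other regular additive noise, and at every positive rate, there are regression functions at which the two goals conflict.

The results assume a known response family, uniformly distributed covariates and, for achievability, shared randomness. Nonuniform designs, unknown noise laws and higher-order terms remain to be studied.

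## References

[1] M. Raginsky, "Learning from compressed observations," *IEEE Inf. Theory Workshop*, 2007.

[2] J. Wei, E. Dupraz, and P. Mary, "Asymptotic and non-asymptotic rate-loss bounds for linear regression with side information," *EUSIPCO*, 2023.

[3] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

[4] J. Wei, P. Mary, and E. Dupraz, "Rate-loss regions for polynomial regression with side information," arXiv:2407.06591.

[5] J. Wei, E. Dupraz, and P. Mary, "Distributed source coding for parametric and non-parametric regression," preprint, 2024.

[6] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, 1980.

[7] S. Efromovich, "On nonparametric regression for iid observations in a general setting," *Ann. Statist.*, 1996.

[8] Y. Zhu and J. Lafferty, "Quantized minimax estimation over Sobolev ellipsoids," *Inf. Inference*, 2018.

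[9] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," arXiv:2001.03243.

[10] J. Liu, "A few interactions improve distributed nonparametric estimation, optimally," *IEEE Trans. Inf. Theory*, 2023.

[11] Z. Zhang and T. Berger, "Estimation via compressed information," *IEEE Trans. Inf. Theory*, 1988.

[12] T. S. Han and S. Amari, "Statistical inference under multiterminal data compression," *IEEE Trans. Inf. Theory*, 1998.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[14] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, 1985.

[15] Z. Wen and A. Gohari, "A new upper bound for distributed hypothesis testing using the auxiliary receiver approach," arXiv:2409.14148.

[16] G. K. Golubev and M. Nussbaum, "A risk bound in Sobolev class regression," *Ann. Statist.*, 1990.

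[17] E. Belitser and B. Levit, "On minimax filtering over ellipsoids," *Math. Methods Statist.*, 1995.

[18] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[19] R. Gill and B. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[20] M. Birman and M. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, 1967.

[21] R. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, 1972.

[22] T. Linder, R. Zamir, and K. Zeger, "High-resolution source coding for non-difference distortion measures: multidimensional companding," *IEEE Trans. Inf. Theory*, 1999.
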